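\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Control Lyapunov Operators for Nonlinear Systems:\\
Existence and the Exact Price of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural operator that stabilizes a family of nonlinear plants must select a controller continuously in the plant. We determine when such a selection is guaranteed to exist and what it costs. Let the plants be indexed by a compact metric space $P$, and suppose each has a smooth static feedback that stabilizes it globally, and exponentially near the origin. A continuous static selection can fail already for a one-parameter polynomial family in the plane. With one scalar controller state, a continuous selection of controllers and Lyapunov functions exists for all families over $P$ if and only if $P$ has Haver's property~C. It therefore exists for every finite-dimensional family, while there is a compact convex family on which no continuous design succeeds, whatever its memory. If each plant can be stabilized with overshoot $M>1$, the worst-case overshoot of the best continuous design is exactly $M^{\dim P+1}$. When a continuous selection exists on a compact set of plants, a single Fourier neural operator returns controllers and Lyapunov functions that are valid for all of them on any prescribed ball.
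\end{abstract}

\section{INTRODUCTION}

Finding a stabilizing controller, together with a Lyapunov function that certifies it, is a basic task of nonlinear control \cite{khalil}, and it is normally carried out anew for each plant. Operator learning aims to do this work once for a whole family. For stability analysis, Mukherjee, Fitzsimmons, Del Rey Fern\'andez, and Liu \cite{source} showed that the solution of the Lyapunov partial differential equation (PDE) depends continuously on the vector field, and they approximated this dependence by a Fourier neural operator (FNO). They proposed feedback synthesis as a next step. Learned maps from plants to controllers have been built with diffusion models \cite{diffusion} and for PDE backstepping \cite{bhan}.

FNOs are continuous, and they approximate every continuous operator on compact sets \cite{klm}. The first question for synthesis is therefore whether a continuous operator from plants to stabilizing controllers exists at all. For linear plants the Riccati equation supplies one \cite{delchamps}. For nonlinear plants there is no canonical choice, although control Lyapunov functions that vary smoothly with a parameter are a standard ingredient of adaptive control \cite{lopez}. Obstructions to continuity in the state are classical \cite{ss}. The topology of the space of stable vector fields, without actuation constraints, is studied in \cite{kvalheim}. Time-varying and dynamic feedback are known to help in simultaneous stabilization \cite{homock,shakouri}. To our knowledge, no general existence theorem is available for continuous families of nonlinear plants, and the cost of continuity has not been determined.

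In this paper, we answer both questions. One scalar controller state suffices for every finite-dimensional family of stabilizable plants, and static feedback does not. The parameter spaces over which a continuous operator always exists are exactly those with property~C, a covering property from infinite-dimensional topology \cite{haver,addis}. Moreover, continuity raises the worst-case overshoot from $M$ to exactly $M^{d+1}$, where $d$ is the dimension of the parameter space. This exponential loss occurs with three states and one input, and no increase in network size, training data, or controller memory removes it.

Two earlier ideas enter the proofs. Our controller runs through a list of candidate feedbacks, as universal adaptive controllers do \cite{martensson,pomet}. The role of property~C parallels Uspenskij's characterization of it by continuous selections of set-valued maps \cite{uspenskij}, although we do not use that theorem.

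\section{Problem Formulation}

We consider plants of the form
\begin{equation}
\dot x=f(x,u),\qquad x\in\Rb^n,\quad u\in\Rb^m,
\end{equation}
where $f$ is smooth ($C^\infty$) and $f(0,0)=0$. We write $|\cdot|$ for the Euclidean norm and $B_R$ for the open ball of radius $R$ about the origin. Spaces of smooth maps carry the topology of uniform convergence of each derivative on compact sets. Throughout, $P$ is a nonempty compact metric space.

\subsection{Admissible families of plants}

Call a smooth vector field \emph{stable} if the origin is a globally asymptotically stable equilibrium with Hurwitz Jacobian. A \emph{static stabilizer} of $f$ is a smooth $k$ with $k(0)=0$ such that $x\mapsto f(x,k(x))$ is stable.

\begin{definition}[Admissible family]
An \emph{admissible family} over $P$ is a continuous map $p\mapsto f_p$ such that each $f_p$ has a static stabilizer. It has \emph{overshoot $M$} if each $f_p$ has a static stabilizer whose closed-loop solutions satisfy $|x(t)|\le M|x(0)|$ for all $t\ge0$.
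\end{definition}

No relation between the stabilizers of different plants is assumed.

\subsection{Dynamic controllers and Lyapunov PDE}

A \emph{controller of order $q\ge0$} is a pair of smooth maps $(k,h)$ of $\xi=(x,z)\in\Rb^{n+q}$ that vanish at the origin. It produces the closed loop
\begin{equation}
\dot\xi=F(\xi):=\bigl(f(x,k(\xi)),\,h(\xi)\bigr).
\end{equation}
We certify stability through the Lyapunov PDE of \cite{source}, with a dissipation function that makes the solution proper:
\begin{equation}\label{eq:pde}
\nabla W\cdot F=-|\xi|^2-|F|^2,\qquad W(0)=0.
\end{equation}
We need the following parametric form of the classical integral construction \cite{khalil}.

\begin{proposition}[Integral representation]\label{prop:W}
Let $p\mapsto F_p$ be a continuous family of stable vector fields with flows $\phi_p$. Then
\[
W_p(\xi):=\int_0^\infty\bigl(|\phi_p(t,\xi)|^2+|\partial_t\phi_p(t,\xi)|^2\bigr)\,dt
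\]
is smooth, depends continuously on $p$, solves \eqref{eq:pde}, and satisfies $W_p(\xi)\ge|\xi|^2$.
\end{proposition}

\begin{proof}
Fix $(p_0,\xi_0)$. Since $DF_{p_0}(0)$ is Hurwitz, there are an inner product, a ball about the origin for its norm, and $c>0$ such that $\langle DF_p(\xi)\zeta,\zeta\rangle\le-c\langle\zeta,\zeta\rangle$ on the ball for $p$ near $p_0$. This ball is positively invariant, and all solutions with $(p,\xi)$ near $(p_0,\xi_0)$ lie in it after a common time. Hence $\phi_p=O(e^{-ct})$ uniformly.

Each $\xi$-derivative $\zeta$ of $\phi_p$ solves $\dot\zeta=DF_p(\phi_p)\zeta+g$, where $g$ is a sum of bounded multilinear expressions in at least two derivatives of lower order. By induction on the order, $g=O(e^{-2ct})$ and $\zeta=O(e^{-ct})$. Dominated convergence gives smoothness and continuity in $p$. The flow property gives \eqref{eq:pde}. Finally,
$|\xi|^2=-2\int_0^\infty\phi_p\cdot\partial_t\phi_p\,dt\le W_p(\xi)$.
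\end{proof}

\subsection{The control Lyapunov operator}

\begin{definition}[Control Lyapunov operator]
A \emph{control Lyapunov operator of order $q$} for a family $(f_p)$ is a continuous map
\[
\Gc:p\mapsto(k_p,h_p,W_p)
\]
such that $(k_p,h_p)$ is a controller of order $q$, the closed loop $F_p$ is stable, and $W_p\ge|\xi|^2$ is a smooth solution of \eqref{eq:pde} for $F_p$.
\end{definition}

By Proposition~\ref{prop:W}, it is enough to construct the controllers. Our negative results rule out a much weaker object.

\begin{definition}[Steering law]
For a family of control-affine plants, a \emph{steering law from $x^*$} is a continuous map $p\mapsto u_p\in L^1_{\rm loc}([0,\infty);\Rb^m)$ such that, for every $p$, the solution of $\dot x=f_p(x,u_p(t))$ with $x(0)=x^*$ tends to $0$.
\end{definition}

An operator of any order yields a steering law, namely $u_p(t)=k_p(\phi_p(t,(x^*,0)))$. So does any time-varying, recurrent, or delayed stabilizing design whose applied input depends continuously on the plant.

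\subsection{Covering properties of the parameter space}

A finite or infinite sequence $(\Uc_j)$ of open covers of $P$ \emph{admits a disjoint selection} if there are collections $\Vc_j$ of open sets such that
\begin{enumerate}
\item the members of each $\Vc_j$ are pairwise disjoint;
\item each member of $\Vc_j$ lies in a member of $\Uc_j$;
\item $\bigcup_j\Vc_j$ covers $P$.
\end{enumerate}
The space $P$ has \emph{property~C} if every infinite sequence of open covers admits a disjoint selection \cite{haver,addis}.

The \emph{covering dimension} $\dim P$ is the least $d$ such that every open cover has a finite open refinement in which no point lies in more than $d+1$ sets. For example, $\dim[0,1]^d=d$.

\begin{proposition}[Ostrand \cite{ostrand}]\label{prop:dim}
We have $\dim P\le d$ if and only if every sequence of $d+1$ open covers admits a disjoint selection.
\end{proposition}

\begin{proof}
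For sufficiency, take all the covers equal. For necessity, take a finite common refinement in which no point lies in more than $d+1$ sets, and a subordinate partition of unity $(\lambda_i)$. For a nonempty index set $S$, let
\[
V_S:=\Bigl\{p:\min_{i\in S}\lambda_i(p)>\max_{i\notin S}\lambda_i(p)\Bigr\},
\]
where an empty maximum is $0$. The collections $\Vc_j=\{V_S:|S|=j\}$, $1\le j\le d+1$, form a disjoint selection.
\end{proof}

In particular, finite-dimensional spaces have property~C. So do countable unions of them \cite{addis}. The Hilbert cube does not (Section~\ref{sec:convex}).

\section{Existence and Overshoot of the Control Lyapunov Operator}

We first show that a control Lyapunov operator can be realized by an FNO with exact certificates. We then state and prove the main results on its existence and cost.

\subsection{FNO realization theorem}

We use the following case of \cite[Theorem~9]{klm}. Let $\Omega$ be a ball, rescaled to lie inside a period cell of the torus, and let $s\ge0$. Let $\Hc:H^s(\Omega;\Rb^a)\to H^s(\Omega;\Rb^b)$ be continuous. Then there is a continuous linear extension $E$ to the torus such that, on any compact set, $\Hc$ is a uniform limit of maps $f\mapsto\Nc(Ef)|_\Omega$ with $\Nc$ an FNO.

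We take $\Omega$ in the variables $(x,z,u)$, regard the input $f_p$ as independent of $z$, and read the output $(\hat k_p,\hat h_p,\hat W_p)$ on the slice $u=0$. We \emph{anchor} the output by subtracting from $\hat k_p$ and $\hat h_p$ their values at $0$, and from $\hat W_p$ its first-order Taylor polynomial at $0$. Anchoring of networks for single systems is studied in \cite{anchored}.

\begin{theorem}[Exact certificates from one FNO]\label{thm:fno}
Suppose that $p\mapsto f_p$ is injective and has a control Lyapunov operator of order $q$. For every $R>0$ there are $R'>R$, a ball $\Omega$, and an FNO whose anchored output satisfies, for all $p\in P$ and $|\xi|\le R'$,
\[
\hat W_p(\xi)\ge\tfrac12|\xi|^2,\qquad
\nabla\hat W_p(\xi)\cdot\hat F_p(\xi)\le-\tfrac12|\xi|^2,
\]
and $\max_{\bar B_R}\hat W_p<\frac12R'^2$. Here $\hat F_p$ is the closed loop of $f_p$ with $(\hat k_p,\hat h_p)$. In particular, $\bar B_R$ lies in the domain of attraction of every $\hat F_p$.
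\end{theorem}

\begin{proof}
Choose $R'$ with $R'^2>4\max_{p}\max_{\bar B_R}W_p$, and let $\eps\in(0,1)$. The pairs $(p,p')$ with $\|\Gc(p)-\Gc(p')\|_{C^2(\bar B_{R'})}\ge\eps$ form a compact set that misses the diagonal. By injectivity, the increasing open sets
\[
\{(p,p'):\|f_p-f_{p'}\|_{L^2(B_i)}>1/i\}
\]
cover it. Thus one of them, with $i>R'$, contains it. Put $\Omega=B_i\subset\Rb^{n+q+m}$.

Cover the family by finitely many open $L^2(\Omega)$-balls of radius $1/i$ with centers $f_{p_l}$. Take continuous functions $\mu_l\ge0$ on $L^2(\Omega)$ that vanish outside these balls and sum to one on the family. Then $\Hc(f)=\sum_l\mu_l(f)\Gc(p_l)$ is continuous on $H^s(\Omega)$, and $\Hc(f_p)$ is within $\eps$ of $\Gc(p)$ in $C^2(\bar B_{R'})$. Take $s>(n+q+m)/2+2$. By the cited theorem and Sobolev embedding, some FNO output is within $2\eps$ of $\Gc(p)$ in this norm for all $p$.

Since $k_p$, $h_p$, $W_p$, and $\nabla W_p$ vanish at $0$, anchoring gives
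\begin{gather*}
|\hat F_p-F_p|+|\nabla\hat W_p-\nabla W_p|\le C\eps|\xi|,\\
|\hat W_p-W_p|\le C\eps|\xi|^2,\qquad |F_p|+|\nabla W_p|\le C|\xi|
\end{gather*}
on $\bar B_{R'}$, with $C$ independent of $p$ and $\eps$. For small $\eps$, the conclusions follow from \eqref{eq:pde} and $W_p\ge|\xi|^2$.
\end{proof}

Conversely, suppose a network returns $C^1$ controllers continuously in the plant, and these drive $x^*$ to the origin for every plant of a control-affine family. The applied inputs then form a steering law. The negative results below therefore apply to all such networks.

\subsection{Main existence and overshoot results}

\begin{theorem}[Existence of the operator]\label{thm:exist}
The following are equivalent:
\begin{enumerate}
\item $P$ has property~C.
\item Every admissible family over $P$ has a control Lyapunov operator of order one.
\item Every admissible family over $P$ of single-input control-affine plants on $\Rb^3$ has a steering law from every initial state.
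\end{enumerate}
\end{theorem}

\begin{theorem}[Exact price of continuity]\label{thm:price}
Let $M>1$, $\eps>0$, and let $d\ge0$ be an integer.
\begin{enumerate}
\item Suppose $\dim P\le d$. For every admissible family over $P$ with overshoot $M$ and every $R>0$, there is a control Lyapunov operator of order one such that
\[
\sup_{t\ge0}|x(t)|\le(M^{d+1}+\eps)R
\]
for all $p\in P$, $|x(0)|\le R$, and $z(0)=0$.
\item Suppose $\dim P\ge d$. There are an admissible family over $P$ of single-input control-affine plants on $\Rb^3$ with overshoot $M$, and a state $x^*\ne0$, such that every steering law from $x^*$ gives, for some $p$,
\[
\sup_{t\ge0}|x(t)|\ge(M^{d+1}-\eps)|x^*|.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Define the price of a family at radius $R$ as the infimum, over operators, of the largest ratio $|x(t)|/R$ reached from $\bar B_R\times\{0\}$. Theorem~\ref{thm:price} says that its supremum over $R$ and over families with overshoot $M$ is $M^{\dim P+1}$. The value is the same for controllers of order one as for controllers of arbitrary order. Order zero is insufficient even for existence (Section~\ref{sec:static}).
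\end{remark}

If the plants differ only on a bounded set, existence needs no assumption on $P$.

\begin{proposition}[Bounded uncertainty region]\label{prop:bounded}
An admissible family for which $f_p(x,u)$ is independent of $p$ when $x$ lies outside some ball has a control Lyapunov operator of order one.
\end{proposition}

The proofs have three parts. We first introduce finite maneuvers and show that they can be smoothed. Next we run a sequence of maneuvers on a scalar clock, which skips a maneuver once it has pushed the state too far. Finally, we encode an arbitrary sequence of covers in a family of plants, so that a steering law produces a disjoint selection.

\subsection{Local feedback and maneuvers}

Fix an admissible family and $R_0>0$. The linearizations $(A_p,B_p)$ are stabilizable. Hence the positive definite solution $S_p$ of
\[
A_p^TS_p+S_pA_p-S_pB_pB_p^TS_p+I=0
\]
exists and is continuous in $p$ \cite{delchamps}. Put $K_p=-B_p^TS_p$. Along $\dot x=f_p(x,K_px)$, the derivative of $x^TS_px$ is at most $-|x|^2+O(|x|^3)$, uniformly in $p$. So, for a sufficiently large fixed multiple $Q_p(x)$ of $x^TS_px$, there is $\nu>0$ such that
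\begin{equation}\label{eq:local}
Q_p(x)\le3\ \Longrightarrow\
\begin{cases}|x|<R_0,\\ \nabla Q_p(x)\cdot f_p(x,K_px)\le-\nu Q_p(x).\end{cases}
\end{equation}

A \emph{maneuver} $\kappa_p(t,x)$, $0\le t\le T$, is a finite concatenation in time of smooth static feedbacks that vanish at $x=0$ and depend continuously on $p\in P$. The switching times do not depend on $p$. A time-varying feedback $\kappa$ \emph{serves $p$ from $\rho$ within $R$} if every solution of $\dot x=f_p(x,\kappa_p(t,x))$ with $|x(0)|\le\rho$ stays in $B_R$ on $[0,T]$ and ends in $\{Q_p<1\}$. If $R\ge R_0$, then by \eqref{eq:local} this property survives appending the feedback $K_px$ for any length of time.

Fix a smooth $\psi:\Rb\to[0,1]$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$.

\begin{lemma}[Smoothing of maneuvers]\label{lem:smooth}
Suppose a maneuver $\kappa$ serves every $p$ in a compact set $P'\subset P$ from $\rho$ within $R$. Then so does some $\tilde\kappa$ that is smooth in $(t,x)$ and continuous in $p\in P$, with the following property. For some $\delta>0$ and all $p\in P$, we have $\tilde\kappa_p(t,x)=K_px$ whenever $Q_p(x)\le3\delta$ or $t$ lies in a fixed neighborhood of $\{0,T\}$.
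\end{lemma}

\begin{proof}
On a set of times of measure at most $\delta$, interpolate by smooth convex combinations between consecutive feedbacks, and to $K_px$ near both ends. Call the result $\bar\kappa$, and set
\[
\tilde\kappa_p=K_px+\psi\bigl(Q_p(x)/(3\delta)\bigr)(\bar\kappa_p-K_px).
\]
All the feedbacks involved are uniformly $O(|x|)$ on $\bar B_R$. Therefore
\[
\sup_{p}\int_0^T\sup_{|x|\le R}|f_p(x,\tilde\kappa_p)-f_p(x,\kappa_p)|\,dt\to0
\]
as $\delta\to0$. The strict inequalities in the definition of serving hold with a uniform margin on the compact set $P'\times\bar B_\rho$. By Gr\"onwall's inequality, with the Lipschitz constant of the original closed loop, they persist for small $\delta$.
\end{proof}

\subsection{Scheduling with one controller state}

The next lemma assumes nothing about the effect of the $j$th maneuver on plants outside $P_j$. It may even cause finite escape when used alone.

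\begin{lemma}[Scalar clock]\label{lem:clock}
Let $\eta>0$ and $R_j\ge R_{j-1}+2\eta$ for $j\ge1$. Let $P_j\subset P$ be compact sets such that each $p$ lies in infinitely many of them. Suppose a maneuver $\kappa^j$ serves every $p\in P_j$ from $R_{j-1}+2\eta$ within $R_j$. Then there is a control Lyapunov operator of order one such that
\begin{equation}\label{eq:bound}
\sup_{t\ge0}|x(t)|\le R_j
\end{equation}
whenever $p\in P_j$, $|x(0)|\le R_{j-1}$, and $z(0)=0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:smooth} to each $\kappa^j$, and decrease the resulting constants so that $\frac12\ge\delta_1\ge\delta_2\ge\cdots>0$. Let $T_j$ be the duration of $\kappa^j$, and put
\[
a_1=1,\quad b_j=a_j+T_j,\quad c_j=b_j+1,\quad a_{j+1}=b_j+2.
\]
With $I_j=[a_j,b_j]$, define the smooth feedback
\[
k_p(x,z)=\begin{cases}\tilde\kappa^j_p(z-a_j,x),&z\in I_j,\\ K_px,&z\notin\bigcup_jI_j.\end{cases}
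\]

\emph{Step 1: the clock speed.} Let $L(x,z)=\max_p|f_p(x,k_p(x,z))|$, which is continuous. Choose a continuous $w:\Rb\to(0,\infty)$ with
\[
\int_\Rb w\le\eta,\qquad w(a_j)>\max_{|x|\le R_j}L(x,a_j)\quad(j\ge1).
\]
This is possible by placing narrow peaks at the points $a_j$. The sets
\begin{align*}
Z_{\rm slow}&=\textstyle\bigcup_{j\ge1}\{|x|\le R_j,\ z\ge a_j\},\\
Z_{\rm fast}&=\textstyle\bigcup_{j\ge1}\{|x|\ge R_{j-1}+\eta,\ z\le a_j\}
\end{align*}
are closed, since both unions are locally finite. A common point has $z=a_j$ and $|x|\le R_j$ for some $j$, so $L<w$ there. Thus $Z_{\rm slow}$ and $Z_{\rm fast}\cap\{L\ge w\}$ are disjoint closed sets. Choose a smooth $v(x,z)\ge1$ that equals $1$ on the first and is at least $L/w$ on the second. Then
\begin{equation}\label{eq:speed}
v=1\ \text{on }Z_{\rm slow},\qquad L\le wv\ \text{on }Z_{\rm fast}.
\end{equation}

Choose a smooth $\delta:\Rb\to(0,1]$ with $\delta=\delta_j$ on $I_j$ and $\delta(c_j)=1$. Define
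\[
h_p=\Psi_pv-(1-\Psi_p)z,\qquad\Psi_p=\psi\bigl(Q_p(x)/\delta(z)\bigr).
\]
Thus $h_p=v$ where $Q_p\ge2\delta(z)$, and $h_p=-z$ where $Q_p\le\delta(z)$. Also $h_p\ge0$ for $z\le0$. The controller is smooth and continuous in $p$. Near the origin the closed loop is $\dot x=f_p(x,K_px)$, $\dot z=-z$, whose Jacobian is Hurwitz. It remains to prove global attraction and \eqref{eq:bound}. Fix $p$.

\emph{Step 2: capture sets.} For every $j$, the compact set
\begin{align*}
\Sigma_j={}&\{Q_p\le2\delta_j,\ 0\le z\le c_j\}\\
&\cup\{Q_p\le1,\ b_j\le z\le c_j\}
\end{align*}
is positively invariant. Indeed, $k_p=K_px$ on a neighborhood of $\Sigma_j$, so $Q_p$ is nonincreasing there. Moreover, $h_p\ge0$ for $z\le0$; $h_p=-c_j<0$ at $z=c_j$, $Q_p\le1$; and $h_p\ge1$ at $z=b_j$, $Q_p\ge2\delta_j$.

\emph{Step 3: boundedness.} Given an initial state, choose any $j$ with $p\in P_j$, $|x(0)|\le R_{j-1}$, and $z(0)<a_j$. Such a $j$ exists. We always have $z(t)\ge\min\{z(0),0\}$.

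Consider the solution until $z$ first reaches $a_j$. On a time interval where $|x|\ge R_{j-1}+\eta$, we have $Q_p>3$, so $\dot z=v$. By \eqref{eq:speed}, $|\dot x|\le w(z)\dot z$ on this interval, and $x$ moves by at most $\int w\le\eta$. Consequently
\[
|x(t)|\le R_{j-1}+2\eta\le R_j
\]
until $z$ reaches $a_j$. If this never happens, the solution is bounded.

If it does happen, then from that time $\dot z=1$ as long as $z\in I_j$, $|x|\le R_j$, and $Q_p\ge2\delta_j$. So $x$ follows the maneuver $\tilde\kappa^j$, which serves $p$. It stays in $B_{R_j}$ until either $Q_p\le2\delta_j$, or $z=b_j$ and $Q_p<1$. In both cases the solution has entered $\Sigma_j$, where $|x|<R_0$. Hence every solution is bounded and exists for all $t\ge0$, and \eqref{eq:bound} holds.

\emph{Step 4: convergence.} We claim that eventually $k_p=K_px$ along the solution. This is clear if it enters some $\Sigma_i$. Otherwise $\dot z\ge1$ whenever $z\in\bigcup_iI_i$. Each $I_i$ is then crossed at most once and in finite time, and boundedness of $z$ proves the claim.

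At some later time $Q_p\le2$, since otherwise $\dot z\ge1$ forever. By \eqref{eq:local}, $x(t)\to0$. As $\delta(z(t))$ is bounded away from zero, eventually $\dot z=-z$, so $z(t)\to0$. The closed loop is therefore stable, and Proposition~\ref{prop:W} supplies $W_p$.
\end{proof}

\subsection{Encoding covers in plants}

We now construct plants with a thin slab in which $x_1$ grows exponentially. The state can leave only through a gate. The gates at stage $j$ are indexed by the members $U$ of the $j$th cover, gate $U$ is closed unless $p\in U$, and only one gate can be tried at each stage.

\begin{lemma}[Gate construction]\label{lem:gate}
Let $M>1$, $0<\sigma<\min\{\frac14,\frac19\log M\}$, and $\tau=\log M-7\sigma$. Let $(\Uc_j)_{j\ge1}$ be finite open covers of $P$. There is an admissible family over $P$ of single-input control-affine plants on $\Rb^3$ with the following properties.
\begin{enumerate}
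\item Each plant has a static stabilizer under which
\[
|x(t)|\le\min\{M,M^2e^{-t}\}\,|x(0)|.
\]
\item Let $d\in\{0,1,\dots,\infty\}$, and suppose the first $d$ covers admit no disjoint selection. For every continuous map $p\mapsto u_p\in L^1_{\rm loc}$, there is $p$ for which the solution from $x^*=(1,0,\sigma)$ satisfies $x_1(t)=e^t$ for $0\le t<(d+1)\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_l=[\sigma e^{-l\sigma},\sigma e^{l\sigma}]$ for $l=1,2$. Choose smooth functions $\chi_0,\chi$ of $x_3$, with values in $[0,1]$, such that $\chi_0$ is supported in $J_1$ with $\chi_0(\sigma)=1$, and $\chi$ is supported in $J_2$ with $\chi=1$ on $J_1$.

Let $\beta\ge0$ be smooth, supported in $(0,\sigma)$, with $\int\beta=1$. For $j\ge1$, set
\begin{align*}
\alpha_j(x_1)&=\beta(\log x_1-j\tau),\\
\beta_j(x_1)&=\beta(\log x_1-j\tau-\sigma),
\end{align*}
extended by zero to $x_1\le0$. These functions have disjoint supports because $\tau>2\sigma$. Put $\alpha=\sum_j\alpha_j$.

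For $U\in\Uc_j$, choose continuous $\lambda_{j,U}:P\to[0,\infty)$ vanishing outside $U$, with $\max_U\lambda_{j,U}(p)\ge1$ for all $p$. A multiple of a partition of unity will do. Choose also smooth $g_{j,U}:\Rb\to[0,1]$, each equal to $1$ near a point $y_{j,U}$, whose supports for fixed $j$ are pairwise disjoint subsets of $[0,\sigma^2]$. Finally, let $\beta_0\ge0$ be smooth, with $\beta_0=1$ on $(-\infty,e^{-\sigma}]$ and $\beta_0=0$ on $[1,\infty)$. Define
\[
\gamma_p=\beta_0(x_1)+\sum_{j\ge1}\beta_j(x_1)\sum_{U\in\Uc_j}\lambda_{j,U}(p)\,g_{j,U}(x_2)
\]
and the plants
\begin{equation}\label{eq:gate}
\begin{aligned}
\dot x_1&=(2\chi-1)x_1,\\
\dot x_2&=(\chi-1)x_2+\chi\,\alpha(x_1)\,u,\\
\dot x_3&=-(1-\chi_0+\chi\gamma_p)\,x_3 .
\end{aligned}
\end{equation}
The sums are locally finite, so this is a continuous family of smooth plants. For $x_3\notin J_2$, and in particular near the origin, it reads $\dot x=-x$.

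\emph{Proof of (1).} Fix $p$. Choose $U_j\in\Uc_j$ with $\lambda_{j,U_j}(p)\ge1$, write $y_j=y_{j,U_j}$, and use the feedback
\[
u=-\sum_j\Lambda_j\,\alpha_j(x_1)\,(x_2-y_j)^3 .
\]
While $x_3\in J_1$ we have $\dot x_1=x_1$. Suppose $\log x_1$ sweeps through $[j\tau,j\tau+2\sigma]$ during this time. In the first half, $r=x_2-y_j$ obeys $\dot r=-\Lambda_j\alpha_j^2r^3$. It therefore ends with $r^2\le(2\Lambda_j\int\beta^2)^{-1}$, whatever its initial value. Choose $\Lambda_j>0$ so large that this forces $g_{j,U_j}(x_2)=1$. In the second half $x_2$ is constant, so the sweep contributes at least $1$ to $\int\gamma_p\,dt$.

Since $x_3$ keeps its sign and $|x_3|$ is nonincreasing, the times with $x_3\in J_2$ form an interval. We bound its length. On $J_2\setminus J_1$ we have $\frac{d}{dt}\log x_3\le-1$, which accounts for time at most $2\sigma$. On $J_1$ we have $\frac{d}{dt}\log x_3\le-\gamma_p$, so $\int\gamma_p\,dt\le2\sigma<1$ over the stay in $J_1$. During that stay, the time with $x_1\le e^{-\sigma}$ is thus at most $2\sigma$. In the remaining time, $\log x_1$ sweeps at unit speed a subinterval of $[-\sigma,\infty)$ containing no $[j\tau,j\tau+2\sigma]$ with $j\ge1$. Such an interval has length at most $\tau+3\sigma$. The total time in $J_2$ is at most $\tau+7\sigma=\log M$.

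Let $t_0$ be the first time in $J_2$. During the stay, $|x_1|\le M|x_1(t_0)|$ and $x_3\le x_3(t_0)$. Also $x_2\dot x_2\le0$ when $|x_2|\ge\sigma^2$, and $x_3(t_0)\ge\sigma/2$. Hence
\[
x_2^2\le x_2(t_0)^2+\sigma^4\le x_2(t_0)^2+4\sigma^2x_3(t_0)^2 .
\]
As $1+4\sigma^2\le M^2$, we get $|x|\le M|x(t_0)|$ during the stay. At all other times $\dot x=-x$. This proves (1), and hence admissibility.

\emph{Proof of (2).} The curve
\[
x(t)=\Bigl(e^t,\ \int_0^t\alpha(e^s)u_p(s)\,ds,\ \sigma\Bigr)
\]
is the unique solution of \eqref{eq:gate} from $x^*$ for as long as $\gamma_p$ vanishes along it. Where $\beta_j(e^t)\ne0$, its second coordinate equals
\[
Y_j(p):=\int_0^{j\tau+\sigma}\alpha(e^s)u_p(s)\,ds,
\]
which is continuous in $p$. The sets
\begin{equation}\label{eq:V}
V_{j,U}=\{p:\lambda_{j,U}(p)\,g_{j,U}(Y_j(p))>0\}
\end{equation}
are open, satisfy $V_{j,U}\subset U$, and are pairwise disjoint for fixed $j$. By assumption, some $p$ lies in no $V_{j,U}$ with $j\le d$. For this $p$, the function $\gamma_p$ vanishes along the curve for $t<(d+1)\tau$.
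\end{proof}

\subsection{Proofs of the main results}

We begin with a construction common to both theorems. Fix an admissible family and $R_0,\eta>0$, and suppose $R_{j-1}$ has been defined. A static stabilizer of $f_p$ attracts compact sets uniformly. Applied for long enough, it serves $p$ from $R_{j-1}+2\eta$ within some radius. By continuous dependence, it also serves all parameters near $p$.

Compactness now gives a finite open cover $\Uc_j$, a radius $R_j$, and maneuvers $\kappa^{j,U}$, $U\in\Uc_j$, that serve every $p\in U$ from $R_{j-1}+2\eta$ within $R_j$. By appending $K_px$, we give these maneuvers a common duration. If the family has overshoot $M$, we may take
\begin{equation}\label{eq:radii}
R_j=M(R_{j-1}+3\eta).
\end{equation}
All the covers are fixed in this way before any selection is made.

Suppose that the positive integers split into consecutive finite blocks, and that the covers in each block admit a disjoint selection $(\Vc_j)$. By compactness, each $\Vc_j$ may be taken finite. Within each block, shrink the sets $V\in\Vc_j$ to compact sets $C_{j,V}\subset V$ that still cover $P$. Choose $U(V)\in\Uc_j$ containing $V$, and a continuous $\mu_{j,V}:P\to[0,1]$ equal to $1$ on $C_{j,V}$ and to $0$ outside $V$. Put
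\[
P_j=\bigcup_{V\in\Vc_j}C_{j,V},\qquad
\kappa^j_p=\sum_{V\in\Vc_j}\mu_{j,V}(p)\,\kappa^{j,U(V)}_p .
\]
By disjointness, $\kappa_p^j=\kappa_p^{j,U(V)}$ for $p\in C_{j,V}$, so $\kappa^j$ serves every $p\in P_j$. Each $p$ lies in some $P_j$ of every block. Hence Lemma~\ref{lem:clock} applies.

\smallskip
\emph{Proof of Theorem~\ref{thm:exist}.}
Assume (1). Every tail of $(\Uc_j)$ admits a disjoint selection, and by compactness so does a finite initial part of that tail. This produces the blocks, and (2) follows. We have already noted that (2) implies (3).

If (1) fails, some sequence of open covers admits no disjoint selection. Neither does a sequence of finite subcovers. Lemma~\ref{lem:gate} with $d=\infty$ gives an admissible family for which every continuous choice of inputs leaves $x_1(t)=e^t$ for some $p$ and all $t$. So (3) fails. \hfill$\blacksquare$

\smallskip
\emph{Proof of Theorem~\ref{thm:price}.}
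For (1), take $R_0=R$ and the radii \eqref{eq:radii}. By Proposition~\ref{prop:dim}, we may use blocks of length $d+1$. Every $p$ then lies in some $P_j$ with $j\le d+1$, so \eqref{eq:bound} gives $|x(t)|\le R_{d+1}$. As $\eta\to0$, we have $R_{d+1}\to M^{d+1}R$.

For (2), there are $d$ finite open covers with no disjoint selection. This follows from Proposition~\ref{prop:dim} if $d\ge1$, and from $P\ne\emptyset$ if $d=0$. Put $\Uc_j=\{P\}$ for $j>d$ and apply Lemma~\ref{lem:gate}. For every steering law there is $p$ with
\[
\frac{\sup_t|x(t)|}{|x^*|}\ge\frac{e^{(d+1)\tau}}{\sqrt{1+\sigma^2}}
=\frac{e^{-7(d+1)\sigma}}{\sqrt{1+\sigma^2}}\,M^{d+1}.
\]
It remains to take $\sigma$ small. \hfill$\blacksquare$

\smallskip
\emph{Proof of Proposition~\ref{prop:bounded}.}
Let $k$ be a static stabilizer of $f_p$, and let $W$ be given by Proposition~\ref{prop:W}. The difference $f_{p'}(x,k(x))-f_p(x,k(x))$ vanishes outside a fixed ball. On that ball it is at most $o(1)|x|$ as $p'\to p$, while $|\nabla W|\le C|x|$. So
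\[
\nabla W(x)\cdot f_{p'}(x,k(x))\le-\tfrac12|x|^2
\]
for all $x$ and all $p'$ near $p$. Thus $P$ is a finite union of compact sets, each with a common stabilizer and a common proper Lyapunov function. Let $P_j$ run cyclically through these sets. The corresponding stabilizer, applied for long enough, serves $P_j$ from $R_{j-1}+2\eta$ within some $R_j$. Apply Lemma~\ref{lem:clock}. \hfill$\blacksquare$

\section{Examples}

\subsection{A Polynomial Family with No Static Operator}\label{sec:static}

For $\theta\in[-1,1]$, let $\pi_\theta(y)=(y^2-1)^2+\theta y$ and consider
\begin{equation}\label{eq:planar}
\dot x_1=a_\theta(x):=-x_1+x_1^3\,\pi_\theta(x_2),\qquad\dot x_2=u .
\end{equation}
For large $x_1$, the state can move left only in a well of $\pi_\theta$, and the usable well changes with the sign of $\theta$. This is a parametric, control-affine relative of the scalar obstructions in \cite{ss}.

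\begin{proposition}[One state is necessary]\label{prop:static}
The family \eqref{eq:planar} is admissible. Let $k_\theta$ be locally Lipschitz static feedbacks with $\theta\mapsto k_\theta(1,0)$ continuous. Then, for some $\theta$, the origin fails to be asymptotically stable with $[0,2]\times[-1,1]$ in its domain of attraction.
\end{proposition}

\begin{proof}
The family is symmetric under $(x_2,u,\theta)\mapsto-(x_2,u,\theta)$. For admissibility we may therefore take $\theta\ge0$. Put $s=x_1^2$ and $\mu(x_1)=-s/(1+s)$. Then
\[
x_1^2\,\pi_\theta(\mu)\le\frac{s(1+2s)^2}{(1+s)^4}\le1-c
\]
for some $c>0$. Indeed, the middle expression is less than $4s/(1+s)^2\le1$ for $s>0$, and it tends to zero at both ends. Write $r=x_2-\mu$ and $a_\theta(x)=a_\theta(x_1,\mu)+r\,b(x)$ with $b$ smooth. The backstepping feedback $u=\mu'a_\theta-x_1b-r$ gives
\[
\tfrac12\tfrac{d}{dt}(x_1^2+r^2)\le-cx_1^2-r^2,
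\]
so it is a static stabilizer.

Now let $\theta=1$, and let $k$ stabilize the origin with domain of attraction $D\supset[0,2]\times[-1,1]$. We claim that $k(1,0)<0$. On $[-1,0]$ we have $\pi_1'\ge1$, and $\pi_1$ increases from $-1$ to $1$. For $y\ge0$ we have $\pi_1(y)>\frac14$. Define $g(x_1)\in(-1,0]$ for $x_1\ge1$ by $\pi_1(g(x_1))=x_1^{-2}$. Then $g(1)=0$, the function $a_1$ vanishes on the graph of $g$, and $a_1>0$ above the graph when $x_1\ge2$. A zero of $k$ on the graph is an equilibrium, so it lies outside $D$.

Suppose the claim is false. Then $k>0$ on the graph over $[1,2]$. The solution from $(2,0)$ moves right until it meets the graph, which it must do. At the first meeting point $k<0$. Hence there is an equilibrium $\bar x\notin D$ on the graph, with abscissa strictly between $2$ and that of the meeting point.

The solution crosses the vertical ray above $\bar x$ at least once, and only from left to right. Together with the segment $[0,2]\times\{0\}$, it forms a loop in $D$ with nonzero winding number about $\bar x$. This is impossible, since the flow contracts every loop in $D$, within $D$, into a small disc about the origin.

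If all the $k_\theta$ succeeded, the claim and the symmetry would give $k_1(1,0)<0<k_{-1}(1,0)$. Then $k_\theta(1,0)=0$ for some $\theta$. Since $a_\theta(1,0)=0$, the point $(1,0)$ would be an equilibrium.
\end{proof}

\begin{remark}
The family \eqref{eq:planar} also has no smooth proper control Lyapunov functions $V_\theta(x)$ that vary continuously with $\theta$. Otherwise, Sontag's formula \cite{sontag} gives feedbacks that are smooth away from the origin, continuous in $\theta$ there, and decrease $V_\theta$ strictly. The argument above then produces a nonzero equilibrium. Thus the passage from pointwise stabilizability to a smooth family of control Lyapunov functions, stated in \cite[Proposition~1]{lopez}, cannot in general be made with time-invariant functions of $x$. Theorem~\ref{thm:exist} provides a continuous family once one integrator is added.
\end{remark}

\subsection{Convex Families}\label{sec:convex}

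Let $P=[0,1]^d$ with $1\le d\le\infty$. For $j\le d$, let $\Uc_j$ consist of $\{p_j<1\}$ and $\{p_j>0\}$, with weights $2(1-p_j)$ and $2p_j$. For $j>d$, use the trivial cover with weight $1$. The plants \eqref{eq:gate} then depend affinely and injectively on $p$, so they form a compact convex set.

The first $d$ covers admit no disjoint selection. Suppose $(\Vc_j)$ is one. Let $V_j^+$ be the union of the members of $\Vc_j$ contained in $\{p_j<1\}$, and let $V_j^-$ be the union of the others. Add
\[
\operatorname{dist}(p,P\setminus V_j^+)-\operatorname{dist}(p,P\setminus V_j^-)
\]
to each coordinate $p_j$ and clip the result to $[0,1]$. This continuous self-map of $P$ has no fixed point, contrary to the theorems of Brouwer and Schauder.

For finite $d$, this is an explicit linearly parameterized family that attains the bound in Theorem~\ref{thm:price}(2), and its plants agree outside a bounded set. For $d=\infty$, it is a compact convex set of plants that are globally exponentially stabilizable with common constants, yet have no steering law from $x^*$. Compactness of the input set, the usual hypothesis in operator learning, is therefore insufficient for synthesis.

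\subsection{Role of the Hypotheses}

The controller must be allowed to depend on the plant. In Lemma~\ref{lem:gate}, take $P=[0,1]$ and covers $\Uc_j$ by intervals of length at most $2^{-j-1}$. Until it finds an open gate, a single controller $(k,h)$ generates the same input for every $p$. For that input, at most one set \eqref{eq:V} is nonempty for each $j$. These sets have total length at most $\frac12$, so some plant is not stabilized. Thus Theorem~\ref{thm:exist} covers families that cannot be stabilized simultaneously.

The Hurwitz requirement cannot be dropped from both hypothesis and conclusion. Each plant
\[
\dot x=\theta^2x-x^3+\theta^4u,\qquad\theta\in[0,1],
\]
is globally asymptotically stabilized by a linear feedback. Suppose controllers of some order did this continuously in $\theta$. A sublevel set of a smooth proper Lyapunov function for $\theta=0$ would trap the solutions from $(x,z)=(1,0)$ for all small $\theta$. Their inputs would be uniformly bounded. However, crossing $x=\theta/2$ from above requires $|u|\ge3/(8\theta)$.

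\section{Conclusion}

We extended the Lyapunov operator of \cite{source} from analysis to synthesis and identified the limits of this extension. With one controller state, the operator exists for all admissible families over a compact metric space exactly when that space has property~C. Its worst-case overshoot is $M^{\dim P+1}$. On compact sets of plants where it exists, an FNO realizes it with exact certificates on any ball.

The positive results are existence statements. They do not bound the size of the FNO, the control effort, or the excursion of the controller state, and they do not address training. Quantitative versions for structured families remain open.

The lower bounds concern designs that are continuous in the plant. A model that makes a discrete choice among several outputs is not subject to them. Theorem~\ref{thm:price} shows that such a choice can reduce the overshoot by a factor exponential in the number of parameters.

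\begin{thebibliography}{99}

\bibitem{addis} D.~F. Addis and J.~H. Gresham. A class of infinite-dimensional spaces. Part I: Dimension theory and Alexandroff's problem. \emph{Fund. Math.}, 101:195--205, 1978.

\bibitem{bhan} L.~Bhan, Y.~Shi, and M.~Krstic. Neural operators for bypassing gain and control computations in PDE backstepping. \emph{IEEE Trans. Automat. Control}, 69(8), 2024.

\bibitem{delchamps} D.~F. Delchamps. Analytic feedback control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 29(11):1031--1033, 1984.

\bibitem{haver} W.~E. Haver. A covering property for metric spaces. In \emph{Topology Conference}, Lecture Notes in Math. 375, pages 108--113. Springer, 1974.

\bibitem{homock} B.~Ho-Mock-Qai. \emph{Simultaneous and Robust Stabilization of Nonlinear Systems by Means of Continuous and Time-Varying Feedback}. PhD thesis, University of Maryland, 1996.

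\bibitem{khalil} H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{klm} N.~Kovachki, S.~Lanthaler, and S.~Mishra. On universal approximation and error bounds for Fourier neural operators. \emph{J. Mach. Learn. Res.}, 22(290):1--76, 2021.

\bibitem{kvalheim} M.~D. Kvalheim. Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions. arXiv:2503.10828, 2025.

\bibitem{anchored} J.~Liu. Universal approximation of maximal Lyapunov functions with anchored neural networks. arXiv:2608.17290, 2026.

\bibitem{lopez} B.~T. Lopez and J.-J.~E. Slotine. Universal adaptive control of nonlinear systems. arXiv:2012.15815, 2020.

\bibitem{martensson} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.}, 6(2):87--91, 1985.

\bibitem{source} A.~Mukherjee, M.~Fitzsimmons, D.~C. Del Rey Fern\'andez, and J.~Liu. Learning Lyapunov operators for nonlinear systems. arXiv:2609.18894, 2026.

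\bibitem{diffusion} A.~Mukherjee, T.~Quartz, and J.~Liu. Manifold-guided Lyapunov control with diffusion models. arXiv:2403.17692, 2024.

\bibitem{ostrand} P.~A. Ostrand. Covering dimension in general spaces. \emph{General Topology Appl.}, 1:209--221, 1971.

\bibitem{pomet} J.-B. Pomet. Remarks on sufficient information for adaptive nonlinear regulation. In \emph{Proc. IEEE Conf. Decision and Control}, 1992.

\bibitem{shakouri} A.~Shakouri, M.~Heidema, and H.~J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

\bibitem{sontag} E.~D. Sontag. A `universal' construction of Artstein's theorem on nonlinear stabilization. \emph{Systems Control Lett.}, 13(2):117--123, 1989.

\bibitem{ss} E.~D. Sontag and H.~J. Sussmann. Remarks on continuous feedback. In \emph{Proc. IEEE Conf. Decision and Control}, pages 916--921, 1980.

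\bibitem{uspenskij} V.~V. Uspenskij. A selection theorem for $C$-spaces. \emph{Topology Appl.}, 85:351--374, 1998.

\end{thebibliography}

\end{document}
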